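\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
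\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Outperforming a Noisy Agent in Online Inverse Linear Optimization:\\ A Sharp Noise Threshold and Tight Gap-Dependent Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse linear optimization, a learner watches an agent choose from feasible sets in $\R^n$ and recommends actions that should be good for the agent's unknown linear objective.
Regret independent of the horizon $T$ is achievable if the agent is always optimal, but existing guarantees become linear in $T$ once the agent errs at a positive rate.
We determine when this can be avoided for an agent who, in each round, errs arbitrarily with probability at most $\eta$.
First, there is a sharp threshold: the minimax regret against the unobserved optimal actions is bounded in $T$ if $\eta<1/(n+1)$, and is $\Omega(\eta T)$ otherwise, even when optimal actions are unique.
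The upper bound comes from a guarantee for arbitrary agents in terms of their \emph{trimmed} suboptimality, against which the optimal asymptotic competitive ratio is exactly $1/(1-(n+1)\eta)$.
Second, the $\Delta$-gap condition of \citet{SBT25} moves the threshold to $1/2$.
For $3/n\le\eta<1/2$ and $\gamma=1-2\eta$, the minimax regret as $\Delta\to0$ is of order $\eta n\ln(1/\Delta)/(\gamma\ln\frac1{\eta\gamma})$.
We also show that noise raises the dependence on the dimension from $\sqrt n$ to nearly $n$, and that, under a cryptographic assumption, no polynomial-time learner has such guarantees.
\end{abstract}

\section{Introduction}\label{sec:intro}
A linear program is often the simplest useful description of how decisions are made, and inverse linear optimization asks what the decisions reveal about its objective \citep{AO01}.
In the online version, introduced by \citet{BPS17}, an \emph{agent} with a hidden objective vector $c^*\in\R^n$ faces the problem
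\begin{equation}\label{eq:forward}
\text{maximize}\;\;\inpr{c^*,x}\qquad\text{subject to}\;\;x\in X_t
\end{equation}
in each round $t=1,\dots,T$.
A \emph{learner} recommends $\hat x_t\in X_t$ and then observes the agent's action $x_t\in X_t$, but never an objective value.
The recommendations are evaluated by the \emph{regret}
\begin{equation}\label{eq:regret}
R_T\coloneqq\sum_{t=1}^T r_t(\hat x_t),
\qquad\text{where}\quad
r_t(x)\coloneqq\max_{x'\in X_t}\inpr{c^*,x'-x}.
\end{equation}

\citet{SBT25} obtained $R_T=O(1/\Delta^2)$, independently of $T$, under two assumptions:
(i)~the optimal solution of \eqref{eq:forward} is separated from the other actions by a gap $\Delta$, and
(ii)~the agent always takes it.
It is now known that (i) can be dropped when (ii) holds, and that the minimax regret is then $\Theta(\sqrt n)$ \citep{Sak26a,Gup26}.

Assumption (ii) is hard to justify for a human agent, and its known relaxations pay for every error.
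Their bounds on \eqref{eq:regret} are at least the agent's cumulative suboptimality $\sum_t r_t(x_t)$, or proportional to the number of corrupted rounds \citep{STBO25,OS26,Sak26b}.
If the agent slips in one round out of a thousand, these bounds are linear in $T$.
They show that the learner does about as well as the agent, whereas a main reason to infer an objective is to do better.
This leads to the following question:
\emph{how often may the agent err if the regret is to stay bounded, and what role does the gap play then?}

\subsection{Our Contributions}
Call the agent \emph{$\eta$-noisy} if, in every round and given the past, its action is optimal with probability at least $1-\eta$.
Its errors are otherwise arbitrary, and the feasible sets are chosen adaptively.
For two-action sets, this is the noise model of \citet{MN06}.

\textbf{A sharp noise threshold.}
Without a gap, bounded regret is achievable if and only if
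\[
\eta<\frac1{n+1}.
\]
Below the threshold, the expected regret is $O(n/\kappa^2)$, where $\kappa=1-(n+1)\eta$ (Theorem~\ref{thm:main}).
At or above it, every learner incurs $\Omega(\eta T)$, even if the optimal action is unique in every round (Theorem~\ref{thm:threshold}).
For feasible sets of affine dimension at most $d\le n$, the threshold is $1/(d+1)$.

\textbf{An optimal guarantee for arbitrary agents.}
Theorem~\ref{thm:main} in fact assumes nothing about the agent.
Let $D_T^\eta$ be the agent's cumulative expected suboptimality after the worst $\eta$-fraction of its behavior is discarded in each round.
The regret is at most $(1+O(\varepsilon))D_T^\eta/\kappa$ plus a term independent of $T$, and the ratio $1/\kappa$ cannot be improved.
Earlier guarantees in terms of suboptimality correspond to $\eta=0$.

\textbf{Tight gap-dependent regret.}
Under the $\Delta$-gap condition, the regret is bounded for every $\eta<1/2$.
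With $\gamma=1-2\eta$, we obtain
\begin{equation}\label{eq:gaprate}
\E[R_T]=O\Bigl(\frac n{\gamma^2}+\Gamma(\eta)\,n\ln\frac2\Delta\Bigr),
\qquad\text{where}\quad
\Gamma(\eta)\coloneqq\frac{\eta}{\gamma\ln\frac1{\eta\gamma}},
\end{equation}
without knowing $\Delta$ (Theorem~\ref{thm:gapupper}).
For $\eta\ge3/n$ and small $\Delta$, the second term is optimal up to an absolute constant (Theorem~\ref{thm:gaplower}).
Thus the gap, which is unnecessary for an optimal agent, governs the regret above the threshold.

\textbf{The remaining costs of noise.}
Regret $\Omega(n/(\gamma^2\ln(1/\eta)))$ is unavoidable even with two actions and a constant gap (Proposition~\ref{prop:dimension}).
Hence neither the $O(\sqrt n)$ bound nor the $O(1/\Delta^2)$ bound survives noise.
This lower bound matches the first term of \eqref{eq:gaprate} up to a factor $\ln(1/\eta)$, which we do not remove.
Our algorithms do not run in polynomial time, and this is necessary if Goldreich's generator is pseudorandom (Proposition~\ref{prop:hard}).

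\subsection{Related Work}
\textbf{Online inverse linear optimization.}
After the $O(\sqrt T)$ bound of \citet{BPS17}, logarithmic bounds were obtained by \citet{BFL21}, \citet{Gol21}, and \citet{STBO25}.
For optimal agents, horizon-independent bounds improved from $\exp(O(n\ln n))$ \citep{Gol21} to $O(n)$ \citep{Dew26,Cai26} and $O(\sqrt n)$ \citep{Sak26a,Gup26}.
\citet{Kit26} gave bounds logarithmic in an inverse margin, also for optimal agents.
Keeping weights on covers of the parameter ball at all scales is an idea of \citet{Dew26}, which we use in Section~\ref{sec:forecast}.
We use the variable-metric approach of \citet{Cai26} in Section~\ref{sec:proper}.

\textbf{Learning with bounded noise.}
\citet{BPSS09} showed that weighted majority makes finitely many expected mistakes on a finite class under bounded label noise.
Their argument, applied to a $\Delta$-net, already gives $O(n\ln(2/\Delta)/\gamma^2)$ under the gap condition.
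What is new in Section~\ref{sec:gap} is the optimal coefficient and the matching lower bound, which holds although \eqref{eq:regret} charges almost nothing for confusing nearly tied actions.
\citet{DKMR22} proved cryptographic hardness of learning halfspaces with Massart noise for the classification error.
Our hardness proof uses local pseudorandom generators, following the approach of \citet{DV21} to other learning problems.

\textbf{Defensive forecasting and centerpoints.}
Choosing forecasts by a fixed-point argument so that no bettor can profit goes back to \citet{Lev76} and \citet{VTS05}.
The number $1/(n+1)$ is familiar from the centerpoint theorem \citep{Rad46} and from the breakdown of the Tukey median \citep{DG92}.
Lemma~\ref{lem:center} adapts the usual proof of that theorem to trimmed means.
A robust location estimate cannot be applied to our observations directly, because each feasible set comes with only one action, revealed after the recommendation.
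We apply it to a forecast instead.

\section{Preliminaries}
\textbf{Notation.}
Let $\norm{\cdot}$ be the Euclidean norm, $\B$ the unit ball of $\R^n$, $[k]=\{1,\dots,k\}$, and $(u)_+=\max\{u,0\}$.
For a finite set $X$, let $\dim X$ be its affine dimension and $\Pcal(X)$ the set of distributions on it.
We abbreviate $q(\{x:f(x)>s\})$ to $q(f>s)$.
The binary relative entropy is $\kl(\cdot\|\cdot)$.
By its monotonicity,
\begin{equation}\label{eq:kl}
\kl(p\|u)\ge\kl(\tfrac12\|v)=\tfrac12\ln\frac1{4v(1-v)}
\qquad\text{if } u\le v\le\tfrac12\le p.
\end{equation}

\subsection{Problem Setting}
An \emph{instance} consists of a vector $c^*\in\B$ and a possibly randomized, adaptive rule that generates feasible sets and actions.
In round $t$, a non-empty finite set $X_t\subseteq\R^n$ of diameter at most $1$ is revealed, the learner recommends $\hat x_t\in X_t$, possibly at random, and then $x_t\in X_t$ is revealed.
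Remark~\ref{rem:compact} treats compact sets, and Section~\ref{sec:proper} treats learners who announce an objective vector before seeing $X_t$.

Let $(\F_t)$ be a filtration such that $\F_t$ contains the history just before $x_t$ is revealed, and let $p_t\in\Pcal(X_t)$ be the conditional law of $x_t$ given $\F_t$.
The learner does not know $p_t$.

\begin{definition}
An instance is \emph{$\eta$-noisy} if $p_t(r_t>0)\le\eta$ almost surely for every $t$.
\end{definition}

\begin{definition}[\citealp{SBT25}]
Let $\Delta\in(0,1]$. An instance satisfies the \emph{$\Delta$-gap condition} if every $X_t$ contains a point $x_t^*$ with $\inpr{c^*,x_t^*-x}\ge\Delta\norm{x_t^*-x}$ for all $x\in X_t$.
\end{definition}

Our learners compute a point $\bar x_t\in\conv X_t$ and recommend a random $\hat x_t\in X_t$ with mean $\bar x_t$.
We write $\bar R_T=\sum_{t\le T}r_t(\bar x_t)$.
Since $r_t$ is affine, $\E[R_T]=\E[\bar R_T]$.

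\subsection{Fenchel--Young Loss and Trimmed Suboptimality}
For $c\in\R^n$ and $x\in\conv X$, let
\[
L_X(c;x)\coloneqq\max_{x'\in X}\inpr{c,x'-x}.
\]
This is the suboptimality loss, which \citet{SBT25} identified as the Fenchel--Young loss of the indicator function of $X$.
They use its convexity in $c$.
We mainly use the other argument: $L_X(c;\cdot)$ is affine and non-negative on $\conv X$.
If $X$ has diameter at most $1$, then $L_X(\cdot;x)$ is also $1$-Lipschitz.
In particular, $r_t=L_{X_t}(c^*;\cdot)$ takes values in $[0,1]$.

For $q\in\Pcal(X)$, $f\colon X\to[0,\infty)$, and $\tau\in[0,1)$, define the (unnormalized) trimmed mean
\[
\TM_\tau(q,f)\coloneqq\int_0^\infty\bigl(q(f>s)-\tau\bigr)_+\,ds .
\]
Let $\nu\le q$ be a measure of mass $\tau$ placed greedily on the largest values of $f$.
Then $(q-\nu)(f>s)=(q(f>s)-\tau)_+$ for all $s$, and hence
\begin{equation}\label{eq:greedy}
\TM_\tau(q,f)=\sum_{x\in X}(q(x)-\nu(x))f(x).
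\end{equation}

\begin{definition}
The agent's \emph{$\eta$-trimmed suboptimality} is $D_T^\eta\coloneqq\sum_{t=1}^T\TM_\eta(p_t,r_t)$.
\end{definition}

If $p_t(r_t>\epsilon_t)\le\eta$, then round $t$ contributes at most $\epsilon_t$ to $D^\eta_T$.
Thus $D_T^\eta=0$ for an $\eta$-noisy agent, and $D_T^\eta\le C$ if, in addition, $C$ rounds are corrupted arbitrarily.

\subsection{Defensive Forecasting}
We use the following form of the defensive forecasting lemma \citep{Lev76,VTS05}.

\begin{lemma}\label{lem:neutral}
Let $X$ be finite, and let $F\colon\Pcal(X)\times X\to\R$ be continuous in its first argument with $\sum_xq(x)F(q,x)\le1$ for all $q$.
Then some $q\in\Pcal(X)$ satisfies $F(q,x)\le1$ for all $x\in X$.
\end{lemma}
\begin{proof}
Put $e_q(x)=(F(q,x)-1)_+$ and $S_q=\sum_xe_q(x)$.
By Brouwer's theorem, $q\mapsto(q+e_q)/(1+S_q)$ has a fixed point, at which $e_q=S_qq$.
If $S_q>0$, then $F(q,\cdot)>1$ on the support of $q$, a contradiction.
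Hence $S_q=0$.
\end{proof}

\section{Forecast-and-Trim Approach}
Our learner forecasts the agent's action and then removes the errors from the forecast.
We begin with the second step.

\subsection{Every Forecast Has a Trimmed Center}
The learner cannot tell which actions in a forecast are errors, as this depends on $c^*$.
Nevertheless, a single point competes with the trimmed mean for all objective vectors at once.

\begin{lemma}\label{lem:center}
Let $\dim X\le d$, $q\in\Pcal(X)$, and $0\le\tau<1/(d+1)$.
There is a point $\bar x\in\conv X$, called a \emph{$\tau$-trimmed center} of $q$, such that
\begin{equation}\label{eq:center}
L_X(c;\bar x)\le\frac{\TM_\tau(q,L_X(c;\cdot))}{1-(d+1)\tau}\qquad\text{for all }c\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
For each $c$, the points of $\conv X$ that satisfy the inequality form a compact convex set.
By Helly's theorem, it suffices to satisfy it for any $d+1$ vectors $c_0,\dots,c_d$.
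Let $\nu_i\le q$ be the measure of mass $\tau$ in \eqref{eq:greedy} for $f_i=L_X(c_i;\cdot)$, and let $\mu=(q-\sum_i\nu_i)_+$.
Then $\mu(X)\ge1-(d+1)\tau$ and $\mu\le q-\nu_i$ for every $i$.
Since $f_i$ is affine and non-negative, the barycenter $\bar x$ of $\mu$ satisfies
\[
f_i(\bar x)=\frac{\sum_x\mu(x)f_i(x)}{\mu(X)}\le\frac{\sum_x(q(x)-\nu_i(x))f_i(x)}{1-(d+1)\tau}=\frac{\TM_\tau(q,f_i)}{1-(d+1)\tau}.\qedhere
\]
\end{proof}

\subsection{Forecasting the Agent at All Scales}\label{sec:forecast}
The law $p_t$ changes arbitrarily and cannot be estimated.
We need only a forecast $q_t$ that rarely overstates the probability of bad actions.
To obtain it, we introduce a bettor for each candidate objective and each scale of suboptimality.
A bettor wagers against the actions it considers bad, but \emph{only when their forecast probability exceeds the noise level}.
The agent's errors therefore cost the correct bettor nothing while the forecast is good.

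Fix $\eta\in[0,1/2)$, $\lambda,\varepsilon\in(0,1/2]$, and $\tau>a\coloneqq\eta/(1-\lambda)$.
For $j\ge0$, let
\[
s_j=(1-\varepsilon)^j\qquad\text{and}\qquad w_j=s_j-s_{j+1}=\varepsilon(1-\varepsilon)^j,
\]
so that $\sum_jw_j=1$.
Let $C_j$ be a $(w_j/4)$-net of $\B$ with $|C_j|\le(9/w_j)^n$.
The bettors are the pairs $(j,c)$ with $c\in C_j$.
In round $t$, bettor $(j,c)$ considers the following actions bad:
\[
B_t(j,c)=\Bigl\{x\in X_t: L_{X_t}(c;x)>\frac{s_{j+1}+s_{j+2}}2\Bigr\}.
\]
Given a bad set $B$, a forecast $q$, and an outcome $x$, its capital is multiplied by
\[
M(B,q,x)=\frac{1-h(q(B))\,\one\{x\in B\}}{1-h(q(B))\,q(B)},
\qquad\text{where}\quad
h(u)=\lambda\min\Bigl\{1,\frac{(u-a)_+}{\tau-a}\Bigr\}.
\]
This multiplier is positive, is continuous in $q$, and has mean $1$ under $q$.
Only finitely many sets $B$ occur in a round.
By Lemma~\ref{lem:neutral} and induction, the forecast in Algorithm~\ref{alg:main} exists and the total capital never exceeds~$1$.

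\begin{algorithm}[tb]
\caption{Forecast and trim}\label{alg:main}
\begin{algorithmic}[1]
\State Set $W_1(j,c)=w_j/|C_j|$ for all $j\ge0$ and $c\in C_j$.
\For{$t=1,2,\dots$}
\State Observe $X_t$.
\State Find $q_t\in\Pcal(X_t)$ with $\sum_{j,c}W_t(j,c)M(B_t(j,c),q_t,x)\le1$ for all $x\in X_t$.
\State Take a $\tau$-trimmed center $\bar x_t$ of $q_t$, and recommend a random $\hat x_t\in X_t$ with mean $\bar x_t$.
\State Observe $x_t$, and set $W_{t+1}(j,c)=W_t(j,c)M(B_t(j,c),q_t,x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma concerns only the forecasts, so it does not require $\tau<1/(d+1)$. Define
\[
\psi(u)=(u-a)\one\{u\ge\tau\},\qquad
\Psi_t=\int_0^1\psi\bigl(q_t(r_t>s)\bigr)\,ds,\qquad
H_\varepsilon=(n+2)\ln\frac{25}\varepsilon .
\]

\begin{lemma}\label{lem:forecast}
For every instance and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:forecast}
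\sum_{t=1}^T\Psi_t\le\frac{D_T^\eta}{(1-\lambda)(1-\varepsilon)^2}+\frac{H_\varepsilon+\ln(1/\delta)}\lambda\qquad\text{for all }T.
\end{equation}
The inequality also holds in expectation with $\ln(1/\delta)$ replaced by $1$.
\end{lemma}
\begin{proof}
Fix $j$, take $c_j\in C_j$ with $\norm{c_j-c^*}\le w_j/4\le w_{j+1}/2$, and write $B_{t,j}=B_t(j,c_j)$.
The Lipschitz property gives
\begin{equation}\label{eq:sandwich}
\{r_t>s_{j+1}\}\subseteq B_{t,j}\subseteq\{r_t>s_{j+2}\}.
\end{equation}
Let $M_t$ be the multiplier of this bettor in round $t$, and write $u=q_t(B_{t,j})$, $p=p_t(B_{t,j})$, and $h=h(u)$.
Since $h\le\lambda$,
\[
\E[M_t^{-1}\mid\F_t]=(1-hu)\Bigl(1+\frac{hp}{1-h}\Bigr)
\le\exp\Bigl(-h(u-a)+\frac{h(p-\eta)}{1-\lambda}\Bigr)
\le e^{-\lambda Y_{t,j}},
\]
where $Y_{t,j}=\psi(u)-(p-\eta)_+/(1-\lambda)$.
The last step uses that $h\cdot(u-a)$ is non-negative and equals $\lambda(u-a)$ when $u\ge\tau$.
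Hence $\prod_{t\le T}e^{\lambda Y_{t,j}}/M_t$ is a non-negative supermartingale starting at $1$.
Moreover, $\prod_{t\le T}M_t\le|C_j|/w_j$, as no capital exceeds $1$.
By Ville's inequality, with probability at least $1-w_j\delta$,
\[
\lambda\sum_{t\le T}Y_{t,j}\le n\ln9+(n+2)\ln\frac1{w_j}+\ln\frac1\delta\qquad\text{for all }T.
\]
Take a union bound over $j$ and average with the weights $w_j$.
Since $\sum_jw_j\ln(1/w_j)=\ln\frac1\varepsilon+\frac{1-\varepsilon}\varepsilon\ln\frac1{1-\varepsilon}\le\ln\frac e\varepsilon$ and $9e\le25$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:averaged}
\lambda\sum_{t\le T}\sum_jw_jY_{t,j}\le H_\varepsilon+\ln(1/\delta)\qquad\text{for all }T.
\end{equation}

As $\psi$ is non-decreasing, the first inclusion in \eqref{eq:sandwich} gives $\Psi_t\le\sum_jw_j\psi(q_t(B_{t,j}))$.
The second inclusion and $w_j=w_{j+2}/(1-\varepsilon)^2$ give
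\[
\sum_jw_j\bigl(p_t(B_{t,j})-\eta\bigr)_+
\le\frac1{(1-\varepsilon)^2}\sum_j\int_{s_{j+3}}^{s_{j+2}}\bigl(p_t(r_t>s)-\eta\bigr)_+ds
\le\frac{\TM_\eta(p_t,r_t)}{(1-\varepsilon)^2}.
\]
Substituting both into \eqref{eq:averaged} proves \eqref{eq:forecast}.
The algorithm does not depend on $\delta$, so integrating the tail bound gives the statement in expectation.
\end{proof}

\section{Sharp Guarantees for General Cases}
This section does not assume a gap.
Let $d\ge1$ be a known integer with $\dim X_t\le d$ for all $t$. One can always take $d=n$.

\subsection{Competing with the Trimmed Suboptimality}
\begin{theorem}\label{thm:main}
Let $0\le\eta<1/(d+1)$, $\kappa=1-(d+1)\eta$, and $\varepsilon\in(0,1/2]$.
Run Algorithm~\ref{alg:main} with $\lambda=\varepsilon\kappa$ and $\tau=\eta+\lambda/(d+1)$.
For every agent and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\bar R_T\le\frac{D_T^\eta}{(1-\varepsilon)^4\,\kappa}+\frac{2(H_\varepsilon+\ln(1/\delta))}{\varepsilon\kappa^2}\qquad\text{for all }T.
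\]
The inequality also holds in expectation with $\ln(1/\delta)$ replaced by $1$.
In particular, $\varepsilon=1/2$ gives
\begin{equation}\label{eq:simple}
\E[R_T]\le\frac{16}\kappa\,\E[D_T^\eta]+O\Bigl(\frac n{\kappa^2}\Bigr),
\end{equation}
which is $O(n/\kappa^2)$ on every $\eta$-noisy instance.
\end{theorem}
\begin{proof}
Since $(d+1)\eta=1-\kappa<1-\lambda$, we have $a-\eta=\eta\lambda/(1-\lambda)<\lambda/(d+1)$, so $\tau>a$.
Also, $1-(d+1)\tau=(1-\varepsilon)\kappa>0$.
The algorithm is therefore well defined.
Apply \eqref{eq:center} with $c=c^*$ and use $(u-\tau)_+\le\psi(u)$ to obtain
\[
r_t(\bar x_t)\le\frac{\TM_\tau(q_t,r_t)}{(1-\varepsilon)\kappa}\le\frac{\Psi_t}{(1-\varepsilon)\kappa}.
\]
The claims follow from Lemma~\ref{lem:forecast} and $1-\lambda\ge1-\varepsilon\ge1/2$.
\end{proof}

\begin{remark}\label{rem:compact}
Theorem~\ref{thm:main} extends to compact feasible sets.
Replace $X_t$ by a finite $2^{-t}$-net contained in it, and round $x_t$ to that net.
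This adds at most $1$ to $D_T^\eta$ and at most $1$ to the regret.
\end{remark}

\subsection{The Ratio and the Threshold Are Optimal}
\begin{theorem}\label{thm:threshold}
Let $1\le d\le n$, and fix any learner and any $T$.
\begin{enumerate}
\item[(i)] If $0\le\eta<1/(d+1)$, some instance with $\dim X_t\le d$ has $D_T^\eta=\kappa T/(2d)$ and $\E[R_T]\ge D_T^\eta/\kappa$.
\item[(ii)] If $1/(d+1)\le\eta\le1/2$, some $\eta$-noisy instance with $\dim X_t\le d$ and a unique optimal action in every round has $\E[R_T]\ge\eta T/12$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} with trimming level $0$ gives $O(\eta T+n)$ on $\eta$-noisy instances, so the rate in (ii) is tight for large $T$.

The obstruction is an agent who chooses a uniformly random vertex of a simplex.
Any one vertex could be the error, with all the others tied.
To obtain unique optima, we break the ties using ever finer digits of $c^*$.
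The following construction does this without revealing the bad vertex, and we reuse it in Section~\ref{sec:gaplower}.

Let $q\in\Pcal([K])$, and let $S_1,\dots,S_k\subseteq[K]$ satisfy $q(S_i)\le\eta$.
Suppose that every $j\in[K]$ lies in at least $\alpha k$ of these sets.
Let $\pi_i$ be $q$ conditioned on $[K]\setminus S_i$.
Independently for each $t\le T$, draw $J_t\sim q$.
For each $i$, put $J_t^i=J_t$ if $J_t\notin S_i$, and otherwise draw $J_t^i$ afresh from $\pi_i$.
In this way $J_t^i\sim\pi_i$.

\begin{lemma}\label{lem:coupling}
For each $i$, let $c^i\in\B$ be a function of $(J_t^i)_{t\le T}$.
Suppose that $(J_s^i)_{i\in[k],s<t}$ determines whether round $t$ is \emph{live} and, if so, a set $X_t=\{x_{t,1},\dots,x_{t,K}\}$ of $K$ distinct points with diameter at most $1$.
Let $X_t=\{0\}$ in the other rounds.
Suppose that, in each live round and for each $i$, the point $x_{t,J_t^i}$ is optimal for $c^i$ and $L_{X_t}(c^i;x_{t,j})\ge\rho$ for all $j\in S_i$.
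Then, for every learner, there is an $\eta$-noisy instance, formed by one of these vectors and the associated sets, on which
\[
\E[R_T]\ge\alpha\rho\,\E[\text{number of live rounds}].
\]
The expectation on the right is under the unconditioned construction above.
\end{lemma}
\begin{proof}
Draw $I\in[k]$ uniformly and independently, put $c^*=c^I$, and let the agent take $x_{t,J_t}$ in live rounds.
The sets and actions, and hence the recommendations, are independent of $I$.
In each live round, the recommended index therefore lies in $S_I$ with probability at least $\alpha$.
This gives the regret bound on average.

Now condition on $I=i$ and on $(J_t^i)_{t\le T}$, which fixes $c^*$.
The draws of different rounds remain independent.
For $j\notin S_i$ with $q(j)>0$,
\[
\Pr[J_t=j\mid J_t^i=j]=\frac{q(j)}{\pi_i(j)}=1-q(S_i)\ge1-\eta .
\]
Each conditioning thus defines an $\eta$-noisy instance, and one of them attains at least the average regret.
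\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $2\le k\le d+1$, let $v_1,\dots,v_k\in\R^{k-1}\subseteq\R^n$ be unit vectors with pairwise inner products $-1/(k-1)$.

(i) Take $k=d+1$, $X_t=\{v_1/2,\dots,v_k/2\}$, an agent who acts uniformly at random, and $c^*=-v_I$ for a uniform $I$.
The action $v_I/2$ has suboptimality $k/(2d)$, and all others are optimal.
Hence $D_T^\eta=T\frac k{2d}(\frac1k-\eta)=\kappa T/(2d)$.
The observations are independent of $I$, so $\E[R_T]\ge T/(2d)$ for some value of $I$.

(ii) Take $K=k=\lceil1/\eta\rceil\le d+1$, uniform $q$, and $S_i=\{i\}$, so that $\alpha=1/k\ge\eta/2$.
All rounds are live.
For a small $\zeta>0$, define
\[
b_t^i=-v_i+\sum_{s<t}\zeta^sv_{J_s^i},
\]
and let $y_{t,j}\in\R^{k-1}$ solve the $k-1$ equations $\inpr{b_t^i,y}=1/(k-1)$, $i\ne j$.
At $\zeta=0$ this system is non-singular with solution $v_j$.
Hence $y_{t,j}\to v_j$ as $\zeta\to0$, uniformly over the finitely many rounds and outcomes.
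For $J=J_t^i$ and $j\notin\{i,J\}$, we obtain
\begin{align*}
\inpr{b_{T+1}^i,y_{t,J}-y_{t,j}}&=\inpr{b_{T+1}^i-b_t^i,y_{t,J}-y_{t,j}}=\zeta^t\bigl(\tfrac k{k-1}+o(1)\bigr),\\
\inpr{b_{T+1}^i,y_{t,J}-y_{t,i}}&=\tfrac k{k-1}+o(1).
\end{align*}
For small $\zeta$, the first quantity is positive, the second is at least $1$, $\norm{b_{T+1}^i}\le2$, and $\norm{y_{t,j}}\le3/2$.
Apply Lemma~\ref{lem:coupling} with $c^i=b^i_{T+1}/2$, $x_{t,j}=y_{t,j}/3$, and $\rho=1/6$.
\end{proof}

The additive term in Theorem~\ref{thm:main} is linear in $n$, whereas the noiseless rate is $\sqrt n$.
The next proposition, proved in Appendix~\ref{app:dimension}, shows that noise forces this increase.
For example, at $\eta=1/(2n+2)$ the minimax regret lies between $\Omega(n/\ln n)$ and $O(n)$.

\begin{proposition}\label{prop:dimension}
Let $n\ge25$, $0<\eta<1/2$, and $\gamma=1-2\eta$.
For every learner, there are a horizon $T$ and an $\eta$-noisy instance with $|X_t|=2$ that satisfies the $\frac18$-gap condition and has
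\[
\E[R_T]\ge\frac n{512\kl(1-\eta\|\eta)}=\Omega\Bigl(\frac n{\gamma^2\ln(1/\eta)}\Bigr).
\]
\end{proposition}

\subsection{Predicting Objective Vectors}\label{sec:proper}
In \citet{BPS17} and \citet{SBT25}, the learner announces $\hat c_t$ before seeing $X_t$ and recommends $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$.
Our lower bounds apply to such learners.
For upper bounds, we regard $\bar x_t$ as a denoised action and learn from the losses $L_{X_t}(\cdot;\bar x_t)$.
Appendix~\ref{app:proper} proves the following by the method of \citet{Cai26}.

\begin{proposition}\label{prop:proper}
For every $G\ge0$, there is a deterministic rule that computes $\hat c_t\in\R^n$ from $(X_s,\hat x_s,\bar x_s)_{s<t}$ and has the following property.
Whenever $\bar R_T\le G$, the recommendations $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$ satisfy $R_T\le4G+12n$, however ties are broken.
\end{proposition}

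The points $\bar x_t$ are deterministic functions of the observations.
Thus, for $\eta$-noisy instances below the threshold and any given $\delta$, a deterministic learner of this form achieves $R_T=O((n+\ln(1/\delta))/\kappa^2)$ for all $T$ with probability at least $1-\delta$.

\section{Gap-Dependent Bounds beyond the Threshold}\label{sec:gap}
The instances in Theorem~\ref{thm:threshold}(ii) have gaps that shrink exponentially with time.
We now show that a fixed gap restores bounded regret, and we determine its price.
Recall $\gamma=1-2\eta$ and $\Gamma(\eta)$ from \eqref{eq:gaprate}.
Up to absolute constants, $\Gamma(\eta)$ equals $\eta/\ln(1/\eta)$ for $\eta\le0.45$, and $1/(\gamma\ln(e/\gamma))$ for $\eta\ge1/16$.

\begin{theorem}\label{thm:gapupper}
For every $\eta\in(0,1/2)$, there is a learner, depending on neither $\Delta$ nor $T$, such that every $\eta$-noisy instance with the $\Delta$-gap condition satisfies
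\[
\E[R_T]=O\Bigl(\frac n{\gamma^2}+\Gamma(\eta)\,n\ln\frac2\Delta\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:gaplower}
Let $n\ge12$, $3/n\le\eta<1/2$, and $\Delta\le(\gamma/n)^7$.
For every learner, there are a horizon $T$ and an $\eta$-noisy instance with the $\Delta$-gap condition such that
\[
\E[R_T]=\Omega\Bigl(\Gamma(\eta)\,n\ln\frac1\Delta\Bigr).
\]
\end{theorem}

All hidden constants are absolute.
Together with Proposition~\ref{prop:dimension}, these theorems determine both terms of the minimax regret when $\eta$ is bounded away from zero.
For $n\ge25$, $1/8\le\eta<1/2$, and $\Delta\le(\gamma/n)^7$, it is
\[
\Theta\Bigl(\frac n{\gamma^2}+\frac{n\ln(1/\Delta)}{\gamma\ln(e/\gamma)}\Bigr).
\]
By Markov's inequality, Proposition~\ref{prop:proper} also applies with probability at least $1-\delta$ if $G$ is $1/\delta$ times the bound of Theorem~\ref{thm:gapupper}.

\subsection{Proof of Theorem~\ref{thm:gapupper}}
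We use the gap to build a shortlist that usually contains $x_t^*$.
The shortlist has so small a dimension that $\eta$ is below its threshold, so Theorem~\ref{thm:main} applies to it.
It is built from a second forecast.

\begin{lemma}\label{lem:kelly}
Let $\eta\in(0,1/2)$ and $\theta\in(0,1/4]$.
Without knowing $\Delta$, one can compute $\tilde q_t\in\Pcal(X_t)$ from $X_t$ and the past so that, on every $\eta$-noisy instance with the $\Delta$-gap condition,
\[
\E\bigl[\#\{t:\tilde q_t(x_t^*)\le\theta\}\bigr]\le\frac{10\,n\ln(2/\Delta)}{\ln(1/\theta)}
\qquad\text{and}\qquad
\E\bigl[\#\{t:\tilde q_t(x_t^*)\le\tfrac{1-\theta}2\}\bigr]\le\frac{2n\ln(2/\Delta)}{\theta^2}.
\]
\end{lemma}
\begin{proof}
Spread one unit of capital uniformly over the bettors $c\in2\B$.
Let $x_t(c)$ be the lexicographically first maximizer of $\inpr{c,\cdot}$ on $X_t$.
Given a forecast $q$, let $u$ be $q(x_t(c))$ clipped to $[\theta,1-\eta]$.
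The capital of $c$ is multiplied by $(1-\eta)/u\ge1$ if the outcome is $x_t(c)$, and by $\eta/(1-u)\le1$ otherwise.
This multiplier is continuous in $q$.
Its mean under $q$ is $1$ if $q(x_t(c))\ge\theta$, and is at most $1$ otherwise.
Lemma~\ref{lem:neutral} gives a forecast $\tilde q_t$ that keeps the total capital at most $1$.

If $\norm{c-c^*}<\Delta$, the gap condition gives $\inpr{c,x_t^*-x}>0$ for all $x\in X_t\setminus\{x_t^*\}$.
These bettors therefore share the same value $u_t$ and the same multiplier $M_t$.
Their initial capital is $(\Delta/2)^n$, so $\sum_{t\le T}\ln M_t\le n\ln(2/\Delta)$.
Since $p_t(x_t^*)\ge1-\eta$, we have $\E[\ln M_t\mid\F_t]\ge\kl(1-\eta\|u_t)\ge0$.
By \eqref{eq:kl}, for every $v\in[\theta,1/2)$,
\[
\E\bigl[\#\{t:\tilde q_t(x_t^*)\le v\}\bigr]\cdot\frac12\ln\frac1{4v(1-v)}\le n\ln\frac2\Delta .
\]
For $v=\theta$, use $4\theta(1-\theta)\le\theta^{1/5}$. This holds because $4\theta^{4/5}(1-\theta)$ is increasing on $(0,1/4]$ and is less than $1$ at $1/4$.
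For $v=(1-\theta)/2$, use $4v(1-v)=1-\theta^2\le e^{-\theta^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gapupper}]
In each round we choose, from $X_t$ and the past, a finite set $Y_t\subseteq\conv X_t$ and a default point $o_t\in Y_t$.
We run the learner of Theorem~\ref{thm:main} with $\varepsilon=1/2$ on the sets $Y_t$.
Its feedback is $x_t$ if $x_t\in Y_t$, and $o_t$ otherwise.
We use its output $\bar x_t\in\conv Y_t\subseteq\conv X_t$ as our own.
Note that
\[
r_t(\bar x_t)=L_{Y_t}(c^*;\bar x_t)+\min_{y\in Y_t}r_t(y).
\]
Call round $t$ a \emph{miss} if $x_t^*\notin Y_t$.
Outside misses, both the last term and the trimmed suboptimality of the feedback on $Y_t$ vanish.
In a miss, the feedback equals $o_t$ with probability at least $1-\eta$, so both quantities are at most $r_t(o_t)$.
The trimmed suboptimality also vanishes if $|Y_t|=1$.
Hence \eqref{eq:simple} gives
\begin{equation}\label{eq:reduction}
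\E[R_T]\le\E\Bigl[\sum_{\text{misses}}r_t(o_t)\Bigr]+\frac{16}\kappa\,\E\Bigl[\sum_{\text{misses with }|Y_t|\ge2}r_t(o_t)\Bigr]+O\Bigl(\frac n{\kappa^2}\Bigr),
\end{equation}
where $\kappa=1-(d+1)\eta$ for a bound $d$ on $\dim Y_t$.

\textbf{Case $\eta\le1/16$.}
Run the forecaster of Section~\ref{sec:forecast} on the original data with $\lambda=\varepsilon=1/2$ and $\tau=4\eta$, and let $o_t$ be the mean of its forecast $q_t$.
Since $u\le\tau+\psi(u)$,
\[
r_t(o_t)=\int_0^1q_t(r_t>s)\,ds\le4\eta+\Psi_t,
\]
and Lemma~\ref{lem:forecast} gives $\E[\sum_t\Psi_t]=O(n)$.
Let $\theta=4\eta$ and $Y_t=\{x:\tilde q_t(x)>\theta\}\cup\{o_t\}$.
We may take $d=\lfloor1/(4\eta)\rfloor$, so $\kappa\ge1/2$.
Every miss has $\tilde q_t(x_t^*)\le\theta$.
By Lemma~\ref{lem:kelly} and \eqref{eq:reduction},
\[
\E[R_T]=O\Bigl(n+\frac{\eta\,n\ln(2/\Delta)}{\ln(1/(4\eta))}\Bigr).
\]

\textbf{Case $\eta>1/16$.}
Let $\theta=\gamma^{1/4}/4$, let $o_t$ maximize $\tilde q_t$, and let $Y_t=\{x:\tilde q_t(x)>(1-\theta)/2\}\cup\{o_t\}$.
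The first set has at most two elements, and it contains $o_t$ unless it is empty.
Thus $|Y_t|\le2$, and we may take $d=1$ and $\kappa=\gamma$.
Every miss has $\tilde q_t(x_t^*)\le(1-\theta)/2$, and every miss with $|Y_t|=2$ has $\tilde q_t(x_t^*)\le\theta$.
Using $r_t\le1$ and Lemma~\ref{lem:kelly} in \eqref{eq:reduction}, we obtain
\[
\E[R_T]=O\Bigl(\frac{n\ln(2/\Delta)}{\sqrt\gamma}+\frac{n\ln(2/\Delta)}{\gamma\ln(e/\gamma)}+\frac n{\gamma^2}\Bigr).
\]
The second term dominates the first up to a constant, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaplower}}\label{sec:gaplower}
We apply Lemma~\ref{lem:coupling} and store the sequence of optimal actions in $c^*$ by arithmetic coding.
The gap permits about $\ln(1/\Delta)$ nats per coordinate, so a sequence of lower entropy lasts longer.

\textbf{The distribution of actions.}
Let $\chi=\E[\max_i\ln(1/\pi_i(J_t^i))]$. We distinguish two cases.
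\begin{itemize}
\item If $\gamma\ge1/10$, take $K=k=\lceil1/\eta\rceil\ge3$, uniform $q$, and $S_i=\{i\}$.
Then $\alpha=1/k\ge\eta/2$ and $\chi=\ln(k-1)\le\ln(1/\eta)$.
\item If $\gamma<1/10$, take $K=5$ and $q=(\eta-\gamma,\eta-\gamma,\gamma,\gamma,\gamma)$.
Use the $k=6$ sets $\{j,j'\}$ with $j\in\{1,2\}$ and $j'\in\{3,4,5\}$.
Each has mass $\eta$, and $\alpha=1/3$.
Each $\pi_i$ has three atoms, two of which have mass in $[\gamma,2\gamma]$.
Bounding $\chi$ by the sum of the six entropies gives $\chi=O(\gamma\ln(1/\gamma))$.
\end{itemize}
In both cases $\alpha/\chi=\Omega(\Gamma(\eta))$ and $k,K\le n/2$.
Moreover, each index lies in at most three sets, and every atom of $\pi_i$ has mass at least $\gamma/n$.

\textbf{The objective vectors.}
Use $m=n-k\ge n/2$ blocks of $\ell=\lceil\ln(1/\Delta)/(4\chi)\rceil$ rounds each.
For every block $b$ and every $i$, define intervals $[0,1]=Q_0^i\supseteq\dots\supseteq Q_\ell^i$ as follows.
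If $t$ is the $l$th round of the block, cut $Q_{l-1}^i$ at points $\beta_{t,1}^i\le\dots\le\beta_{t,K-1}^i$ into $K$ consecutive pieces of relative lengths $\pi_i(1),\dots,\pi_i(K)$.
Let $Q_l^i$ be piece number $J_t^i$.
Declare the round live if $|Q_{l-1}^i|\ge\sqrt\Delta$ for all $i$.

Let $z_b^i$ be the midpoint of the first $Q_l^i$ shorter than $\sqrt\Delta$, or of $Q_\ell^i$ if there is none.
This interval has length at least $2\mu$, where $\mu=\gamma\sqrt\Delta/(2n)$.
It is contained in the piece selected in each live round $t$ of the block.
Therefore, in such a round,
\begin{equation}\label{eq:margin}
z_b^i-\beta_{t,j}^i\ge\mu\quad\text{for }j<J_t^i,
\qquad
z_b^i-\beta_{t,j}^i\le-\mu\quad\text{for }j\ge J_t^i.
\end{equation}
Set $c^i=(e_i,z^i/\sqrt m)/\sqrt2\in\R^k\times\R^m$, where $e_i$ is the $i$th unit vector. Then $c^i\in\B$.

\textbf{The feasible sets.}
In a live round $t$ of block $b$, define
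\[
x_{t,j}=\frac18\biggl(\Bigl(-\one\{j\in S_i\}-\frac1{K\sqrt m}\sum_{j'<j}\beta_{t,j'}^i\Bigr)_{i\in[k]},\ \frac{j-1}K\,e_b\biggr)\qquad(j\in[K]).
\]
These points are distinct and depend only on earlier rounds.
Their norms are at most $(\sqrt3+\sqrt{k/m}+1)/8\le1/2$.
Furthermore,
\[
8\sqrt2\,\inpr{c^i,x_{t,j}}=-\one\{j\in S_i\}+\frac1{K\sqrt m}\sum_{j'<j}(z_b^i-\beta_{t,j'}^i).
\]
By \eqref{eq:margin}, the last sum is maximized at $j=J_t^i\notin S_i$, with a lead of at least $\mu$.
Thus $x_{t,J_t^i}$ is optimal for $c^i$, and the actions indexed by $S_i$ have suboptimality at least $\rho=1/(8\sqrt2)$.
Every action other than $x_{t,J_t^i}$ has suboptimality at least
\[
\frac\mu{8\sqrt2K\sqrt m}\ge\frac{\gamma\sqrt\Delta}{8\sqrt2\,n^{5/2}}\ge\frac{\gamma\sqrt\Delta}{n^{7/2}}\ge\Delta .
\]
Since the diameter is at most $1$, the $\Delta$-gap condition holds.

\textbf{The number of live rounds.}
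In each block, $\E[\max_i\ln(1/|Q_{\ell-1}^i|)]\le(\ell-1)\chi\le\frac14\ln(1/\Delta)$.
By Markov's inequality, all $\ell$ rounds are live with probability at least $1/2$.
Lemma~\ref{lem:coupling} now gives an instance with
\[
\E[R_T]\ge\frac{\alpha\rho\,m\ell}2\ge\frac{\alpha\,n\ln(1/\Delta)}{128\sqrt2\,\chi}=\Omega\Bigl(\Gamma(\eta)\,n\ln\frac1\Delta\Bigr),
\]
which proves Theorem~\ref{thm:gaplower}. \qed

\subsection{Discussion on the Computational Cost}
For optimal agents, the minimax rate is attainable in polynomial time \citep{Gup26}.
Our algorithms use exponentially large covers and fixed points.
The following proposition shows that some inefficiency is inherent, even with a gap and a noise level far below the threshold.
The assumption, which concerns Goldreich's generator, is stated in Appendix~\ref{app:hard} together with the proof.

\begin{proposition}\label{prop:hard}
Suppose that Assumption~\ref{ass:prg} holds, and fix $C\ge1$ and $\epsilon\in(0,1)$.
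No learner running in time polynomial in $n$ and $T$ achieves $\E[R_T]\le n^CT^{1-\epsilon}$, for all $n$ and $T$, on all $n^{-C}$-noisy instances that have $|X_t|\le2$ and satisfy the $\frac1n$-gap condition.
\end{proposition}

\section{Conclusion}
We have determined when a learner can achieve bounded regret from an agent who keeps making errors.
Without a gap, this is possible exactly when the error rate is below $1/(n+1)$, where the learner competes with the agent's trimmed suboptimality at the optimal ratio.
With a gap, it is possible at every rate below $1/2$, and we have found the optimal dependence on small gaps for $\eta\ge3/n$.

Several questions remain.
The gap-free terms in our upper and lower bounds differ by a factor $\ln(1/\eta)$, and we have not determined how the regret diverges as $\kappa\to0$ for large $d$.
Proposition~\ref{prop:dimension} uses an exponentially long horizon, so the dependence on $n$ may be better for shorter ones.
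It would also be useful to identify natural error models under which efficient learners outperform the agent.

\appendix

\section{Proof of Proposition~\ref{prop:dimension}}\label{app:dimension}
We offer exponentially many actions in turn, only one of which is worth taking.
To avoid false alarms caused by noise, the learner must wait a long time before accepting any of them.

\begin{proof}
There are $N\ge e^{(n-1)/8}$ unit vectors $u_1,\dots,u_N\in\R^{n-1}$ with pairwise inner products at most $1/2$.
Indeed, choose normalized sign vectors greedily; by Hoeffding's inequality, each choice excludes at most an $e^{-(n-1)/8}$ fraction of them.
For $n\ge25$, we have $\ln\frac{N-1}2\ge\ln\frac N4\ge n/16$.
Define the unit vectors
\[
c^i=(u_i,1)/\sqrt2\qquad\text{and}\qquad a_j=\tfrac45(u_j,-\tfrac34).
\]
Then $\inpr{c^i,a_i}\ge1/8$, and $\inpr{c^i,a_j}\le-1/8$ for $j\ne i$.

Let $\Lambda=\kl(1-\eta\|\eta)$ and $\ell=\lceil n/(32\Lambda)\rceil$.
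For $j=1,\dots,N$, offer $\{0,a_j\}$ in a block of $\ell$ rounds.
Let $P_i$ be the instance with $c^*=c^i$ in which the agent errs independently with probability $\eta$, and let $\E_i$ denote expectation under it.
Every $P_i$ satisfies the $\frac18$-gap condition.

Suppose that the expected number of suboptimal recommendations is at most $\ell/2$ under every $P_i$.
Let $Z_j$ be the fraction of rounds in block $j$ in which $a_j$ is recommended.
Then $\E_j[Z_j]\ge1/2$ for all $j$, and $\E_N[Z_j]\le1/(2(N-1))$ for some $j<N$.
Under $P_j$ and $P_N$, the feedback has the same law before block $j$, and only $\ell-1$ observations in block $j$ can influence $Z_j$.
The data-processing inequality and \eqref{eq:kl} give
\[
(\ell-1)\Lambda\ge\kl\bigl(\E_j[Z_j]\,\big\|\,\E_N[Z_j]\bigr)\ge\frac12\ln\frac{N-1}2\ge\frac n{32},
\]
contradicting the choice of $\ell$.
Hence some $P_i$ has expected regret at least $\ell/16\ge n/(512\Lambda)$.
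Finally, $\Lambda=\gamma\ln\frac{1-\eta}\eta=O(\gamma^2\ln(1/\eta))$.
\end{proof}

\section{Proof of Proposition~\ref{prop:proper}}\label{app:proper}
The self-normalized update and its analysis follow \citet{Cai26}.
We give the details in order to track the suboptimality of $\bar x_t$.

\begin{proof}
Let $\xi=1/(G+3n)$, $\hat c_1=0$, and $A_1=I$.
In round $t$, let $g_t=\hat x_t-\bar x_t$ and $\sigma_t=(g_t^\top A_t^{-1}g_t)^{1/2}$.
If $g_t=0$, make no update. Otherwise, set
\[
A_{t+1}=A_t+\frac\xi{2\sigma_t}g_tg_t^\top,\qquad \hat c_{t+1}=\hat c_t-\xi A_{t+1}^{-1}g_t .
\]
Note that $\sigma_t\le\norm{g_t}\le1$.
H\"older's inequality gives $g_t^\top A_t^{-3/2}g_t\ge\sigma_t^3$.
By the Sherman--Morrison formula and the concavity of $P\mapsto\tr P^{1/2}$,
\[
\tr A_t^{-1/2}-\tr A_{t+1}^{-1/2}\ge\frac{\xi\,g_t^\top A_t^{-3/2}g_t}{4\sigma_t(1+\xi\sigma_t/2)}\ge\frac{\xi\sigma_t^2}8 .
\]
Hence $\sum_t\sigma_t^2\le8n/\xi$.

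Let $\Phi_t=(\hat c_t-c^*)^\top A_t(\hat c_t-c^*)$ and $\rho_t=\inpr{g_t,\hat c_t-c^*}$.
Then $|\rho_t|\le\sigma_t\sqrt{\Phi_t}$.
The optimality of $\hat x_t$ for $\hat c_t$ gives $\rho_t\ge r_t(\hat x_t)-r_t(\bar x_t)$, and hence $|\rho_t|\le\rho_t+2r_t(\bar x_t)$.
If $\Phi_t\le4$ and $g_t\ne0$, then
\begin{align*}
\Phi_{t+1}&\le\Phi_t+\frac{\xi\rho_t^2}{2\sigma_t}-2\xi\rho_t+\xi^2\sigma_t^2
\le\Phi_t+\xi|\rho_t|-2\xi\rho_t+\xi^2\sigma_t^2\\
&\le\Phi_t-\xi r_t(\hat x_t)+3\xi r_t(\bar x_t)+\xi^2\sigma_t^2 .
\end{align*}
The resulting inequality also holds when $g_t=0$.
Since $\Phi_1\le1$, induction shows that, for all $t\le T$,
\[
\Phi_{t+1}+\xi R_t\le1+3\xi G+8\xi n\le4 .
\]
Thus $R_T\le4/\xi=4G+12n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
We assume that the generator of \citet{Gold00}, with the XOR-MAJ predicates proposed by \citet{AL16}, has arbitrary polynomial stretch.

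\begin{assumption}\label{ass:prg}
For every integer $s\ge2$, there are an even $k'\ge2$ and an odd $k>k'$ such that the predicate
$P(z)=z_1\oplus\dots\oplus z_{k'}\oplus\mathrm{MAJ}(z_{k'+1},\dots,z_k)$ has the following property.
Let $z\in\{0,1\}^N$ be uniform, and let $S_1,\dots,S_{N^s}$ be independent uniform ordered $k$-tuples of distinct indices in $[N]$.
No randomized polynomial-time algorithm, given the pairs $(S_t,y_t)$, distinguishes $y_t=P(z_{S_t})$ from independent uniform bits $y_t$ with advantage at least $1/3$ for all large $N$.
\end{assumption}

We use only that $P(0,\dots,0)=0$, that $P(1,\dots,1)=1$, and that flipping the first input flips $P$.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Suppose that such a learner exists.
Let $s=\lceil(3C+1)/\epsilon\rceil$, take the corresponding $k$, and put $\ell=k+1$, $n=N+1$, and $T=N^s$.
Let $\beta$ be the largest power of two not exceeding $n^{-C}/\ell$.
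For an $\ell$-subset $U\subseteq[N]$, define
\[
a_U=\frac1{2\ell}\Bigl(\sum_{i\in U}e_i,\ \frac12-\ell\Bigr)\in\B .
\]
Given $(S_t,y_t)$, form the unordered set $U_t$ by adding a uniformly random new index to $S_t$.
If $y_t=0$, use $X_t=\{0,a_{U_t}\}$ and $x_t=0$.
If $y_t=1$, use $X_t=\{0,a_{U_t}\}$ and $x_t=a_{U_t}$ with probability $\beta$, and use $X_t=\{0\}$ otherwise.
Run the learner on these data, replacing its recommendations by $0$ if it exceeds its time bound.
Among the rounds with $\hat x_t\ne0$, let $V$ be the number with $x_t\ne0$ minus the number with $x_t=0$.
Put $\omega=\beta4^{-\ell}=\Theta(N^{-C})$, where the constants depend on $k$, and accept if $V\ge\omega T/4$.

If the $y_t$ are uniform, then, given the past and a two-element $X_t$, we have $x_t\ne0$ with probability $\beta/(1+\beta)\le1/2$.
Thus $V$ is the final value of a supermartingale with bounded increments.
Since $\omega^2T\to\infty$, Azuma's inequality shows that we accept with probability $o(1)$.

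Now let $y_t=P(z_{S_t})$, fix $z$, and put $c^*=(z,1)/\sqrt n$.
Then $|\inpr{c^*,a_U}|\ge1/(4\ell\sqrt n)\ge1/n$ for large $N$, so the gap condition holds.
Moreover, $a_U$ is optimal exactly when $z_U$ is all ones.
If $z_U$ is all ones or all zeros, the agent never errs on $\{0,a_U\}$.
Otherwise, a uniform ordering of $U$ has different bits in its first and last positions with probability at least $2/\ell$.
Exchanging these two positions flips the value of $P$ on the first $k$ positions, so $\Pr[y_t=0\mid U_t=U]\ge1/\ell$.
Given $X_t=\{0,a_U\}$, the agent therefore errs with probability at most $\beta\ell\le n^{-C}$.
The pairs $(X_t,x_t)$ are independent given $z$, so the instance is $n^{-C}$-noisy.

The expected number of suboptimal recommendations is thus at most $n^{C+1}T^{1-\epsilon}=o(\omega T)$.
With probability $1-o(1)$, the seed $z$ has at least $N/3$ ones.
In that case each round offers an optimal $a_{U_t}$ with probability at least $\omega$, so with probability $1-o(1)$ there are at least $\omega T/2$ such rounds.
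The agent takes $a_{U_t}$ in all of them.
Hence $V$ is at least $\omega T/2$ minus the number of suboptimal recommendations.
By Markov's inequality, we accept with probability $1-o(1)$, contradicting Assumption~\ref{ass:prg}.
\end{proof}

\end{document}
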